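# Worst-Case Speciation and Collapse Times of Deterministic Diffusion Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biroli, Bonnaire, de Bortoli and Mézard located the times at which backward diffusion commits to a class (speciation) and to a training point (collapse). They argued that both depend only on the noised law, and so carry over to deterministic samplers. We determine how far this extension can go for exact-score flows with Gaussian noise and matrix-valued schedules. It holds for collapse under the standard probability flow, on every training set. It fails for other flows with exactly the same noised law at all times. For the two-class Gaussian mixture we compute both worst-case times. With the population score, speciation moves from $\frac12\log d$ to a time of order one or to zero, and we find the sharp dependence on how much the schedule rotates. With the empirical score and one constant coordinate, collapse moves from the entropic threshold to the time at which noise balls touch. Reaching that time by rotation takes an exponentially long schedule. Finally, on explicit Gaussian data, noising one coordinate after another is enough to make the flow return the opposite class.

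## Introduction

A diffusion model generates data by reversing a noising process. Biroli, Bonnaire, de Bortoli and Mézard [1] found that in large dimension $d$ the stochastic backward dynamics has two transitions. For two Gaussian classes of variance $\sigma^2$ and $n=e^{\alpha d}$ training points, they occur at
$$t_S\simeq\tfrac12\log d,\qquad t_C=\tfrac12\log\Big(1+\frac{\sigma^2}{e^{2\alpha}-1}\Big).$$
Both times are computed from the noised law $P_t$. The Discussion of [1] concludes that they also apply to flow-based models with the same $P_t$.

Commitment, however, relates two different times, and one-time laws do not fix that relation. This distinction is noted in [2]. General theories of speciation [3] and critical windows [4] treat stochastic samplers, whose endpoint is a draw from the posterior. For the standard deterministic flow, Wan et al. [5] give absorbing regions under geometric conditions. The closest work is by Bozorgnia [6], who compares deterministic basins with Bayes cells for two and three points. Matrix-valued schedules are used in [7, 8], but we know of no result that determines their commitment times.

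We show that the worst case over such schedules is governed by connectivity. With high probability, every flow stays in one connected component of a high-density region, and some flows forget everything finer. We first draw the consequences for Gaussian mixtures, then prove the general statements, and end with an explicit schedule.

## Main Results and Setting

The forward process of [1] has the law of $e^{-t}(a+\sqrt s\,z)$, where $a$ is a data point, $z$ is standard Gaussian and $s=e^{2t}-1$. We drop the factor $e^{-t}$ and use $s$ and $t$ interchangeably.

**Data.** The data law is an equal-weight mixture of Gaussians $N(a_i,C)$ in $\mathbb R^D$, with distinct centres and $C\succeq0$. There are two main cases.

- A *training set* has $C=0$. Its score is the exact empirical score.
- The *population mixture* has centres $\pm m\in\mathbb R^d$, with $|m|^2=\tilde\mu^2d$ and $C=\sigma^2I$. The constants $\tilde\mu,\sigma>0$ are fixed.

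Adding a *blank coordinate* means embedding the data in $\mathbb R^d\times\{0\}$, so that $D=d+1$. Any dataset in a hyperplane has this form after a rigid motion. Examples are datasets with $n\le D$ and zero-padded images.

**Samplers.** Let $K_\tau$, $0\le\tau\le T$, be bounded, piecewise continuous matrices such that
$$K_\tau+K_\tau^{\top}\succeq0,\qquad \Sigma_\tau=\int_0^\tau(K+K^\top),\qquad \Sigma_T=sI .$$
We require $\Gamma_\tau=C+\Sigma_\tau$ to be invertible for $\tau>0$. Let $p_\tau$ be the data law convolved with $N(0,\Sigma_\tau)$. A *sampler* is the flow
$$\dot y_\tau=-K_\tau\nabla\log p_\tau(y_\tau),\tag{1}$$
run backward from $T$. Its velocity is Lipschitz in $y$ for $\tau>0$. Since $\partial_\tau p_\tau=\operatorname{div}(K_\tau\nabla p_\tau)$, it transports $p_T$ to $p_\tau$. We single out three kinds.

- The *standard* sampler has $K=I/2$.
- A *diffusive* sampler has symmetric $K$. It is the probability flow of the diffusion $dx=(2K_\tau)^{1/2}dB$.
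- A *rotating* sampler has $K_\tau=I/2+\tau\Omega_\tau$ with $\Omega_\tau$ antisymmetric. Its *length* is $\int\|\Omega_\tau\|_{\rm op}\,d\tau$.

A rotating sampler is the flow of the interpolant $a+\sqrt\tau\,O_\tau z$, with $O_\tau$ orthogonal and $\dot O=\Omega O$. This is a matrix version of the construction in [9]. Its noised law is exactly that of [1] at every time.

**Commitment.** Deterministic clones never separate, so we use the U-turn experiment [10]. Draw $i$ uniformly, draw $x\sim N(a_i,C+sI)$, and run the sampler from $x$. It *returns* $j$ if $a_j$ is the centre nearest to $y_\tau$ for all small $\tau$. Let $\psi$ be the probability that it returns $i$.

Write $w_j(x)$ for the posterior weights. The cloning probability of [1] is $\phi=\mathbb E\sum_jw_j^2=\mathbb E\,w_i$, which is nonincreasing in $s$. When $\phi\approx1$, the label is readable at time $t$, and $\psi$ measures whether the flow keeps it.

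The two worst-case times are
$$t_S^*=\tfrac12\log\big(1+(\tilde\mu^2-\sigma^2)_+\big),\tag{2}$$
$$t_C^*=\tfrac12\log\Big(1+\frac{\sigma^2v(1+v)}4\Big),\quad\text{where } v\in(0,1]\text{ solves } -\log v-v(1-v)=2\alpha .\tag{3}$$

**Theorem 1 (speciation).** *Take the population mixture and let $d\to\infty$.*

*(a) Fix $t>0$. If $t<t_S^*$, then $\psi\to1$ uniformly over all samplers, with or without a blank coordinate. If $t>t_S^*$, some rotating sampler has $\psi\le\frac12+o(1)$. With a blank coordinate, so does some diffusive sampler.*

*(b) Take $D=d$. Let $\ell=\ell_d\to\infty$, let $t=t_d$ be bounded away from zero, and fix $\varepsilon\in(0,1)$. Put*
$$\theta=\frac{\tilde\mu^2}{\sigma^2+s},\qquad\rho=1-\ell^{-2/d}.$$
*If $\theta\ge(1+\varepsilon)\rho$, then $\psi\to1$ uniformly over rotating samplers of length at most $\ell$. If $\theta\le(1-\varepsilon)\rho$, one of them has $\psi\le\frac12+o(1)$.*

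For $1\ll\log\ell\ll d$, the threshold $\theta=\rho$ lies at $t=\frac12\log d-\frac12\log\log\ell+O(1)$. It reaches $t_S^*$ when $\log\ell\gg d$. For the values $\tilde\mu=\sigma=1$ simulated in [1], $t_S^*=0$.

**Theorem 2 (collapse).** *Draw a training set of $n$ independent points from the population mixture, and add a blank coordinate. Let $n,d\to\infty$ with $(\log n)/d\to\alpha\in[0,\infty)$, and fix $t>0$. The following limits hold in probability.*

*(a) If $t<t_C^*$, then $\psi\to1$ uniformly over all samplers.*

*(b) If $t>t_C^*$, there are rotating samplers, and also diffusive samplers, with $\psi\to0$. Their schedules do not depend on the training set.*

*(c) If $t<t_C$, then $\phi\to1$. Moreover $\psi\to1$ for rotating samplers of length $e^{o(d)}$, including the standard sampler.*

We will see that $t_C^*<t_C$ always holds. Between these times the noisy point identifies its training point, yet the flow can end at a different one. For $\alpha=0$ we have $t_C=\infty$, while $t_C^*=\frac12\log(1+\sigma^2/2)$. The diffusive samplers in Theorems 1 and 2 noise the $d$ data coordinates exactly as in [1]. Only the blank coordinate is treated differently.

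To state the general result, put
$$Q_\tau(x)=\sum_j\exp\big(-\tfrac12(x-a_j)^\top\Gamma_\tau^{-1}(x-a_j)\big).$$
For a training set, let $I(R)$ count the points that are alone in their connected component of $\{Q_T\ge e^{-R^2/2}\}$. Let $N(r)$ count the components of the union of the open balls of radius $r$ around the points.

**Theorem 3 (any training set).** *Let $R>0$.*

*(a) The standard sampler returns $j$ whenever $w_j(x)>1/2$, and satisfies $2\phi-1\le\psi\le\sqrt\phi$. A rotating sampler of length $\ell$ satisfies*
$$1-\psi\le4(1-\phi)+8(D+1)\,\ell\sqrt{1-\phi}.$$

*(b) Every sampler satisfies $\psi\ge I(R)/n-2\,\mathbb P(\chi_D^2>R^2)$.*

*(c) Suppose there is a blank coordinate. For every $s'\in(0,s]$,*
$$\inf\psi\le\frac{N(R\sqrt{s'})}n+\mathbb P(\chi_D^2<R^2)+6\sqrt{1-\phi(s')},$$
*where the infimum is over rotating samplers, or over diffusive samplers. For a random training set, the expectation of the right side bounds $\inf\mathbb E\psi$ over such samplers with schedules independent of the set.*

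The last theorem uses a simple schedule and no blank coordinate.

**Theorem 4 (one coordinate at a time).** *Consider the diffusive sampler that raises the noise variance of coordinates $1,\dots,d$ from $0$ to $1$, in that order. Define the class of $x$ as the sign of $\sum_jx_j$. For all large $d$ there is a centred, nondegenerate Gaussian data law with the following property. With probability $1-O(d^{-1/2})$, the point $a+z$ has the class of $a$, and the sampler started there ends in the opposite class.*

Two lemmas give the mechanisms behind Theorems 1–3.

**Lemma 1 (confinement).** *For every sampler started from $p_T$, with probability at least $\mathbb P(\chi^2_D\le R^2)$,*
$$Q_T(y_\tau)\ge Q_\tau(y_\tau)\ge e^{-R^2/2}\quad\text{for all }\tau\in(0,T].$$

For the second lemma, take a training set or the population mixture, with a blank coordinate. Fix $s'\in(0,s]$. Let $p$ and $Q$ be the functions above on $\mathbb R^d$, at isotropic noise level $s'$. Write points as $(x,\sqrt{s'}\zeta)$, so that $(x,\zeta)$ has law $\nu=p\otimes N(0,1)$. Let $f(x)$ be the label that the standard sampler returns from level $s'$, and put $c=Q(x)e^{-\zeta^2/2}$.

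**Lemma 2 (forgetting).** *There is a label $h$, depending only on $c$ and on the component of $\{Q>c\}$ that contains $x$, such that $\inf\psi\le\nu(h=f)$. The infimum may be taken over rotating or over diffusive samplers. For random centres, $\inf\mathbb E\psi\le\mathbb E\,\nu(h=f)$, where $h$ may depend on the centres but the schedule does not.*

## Analysis of Gaussian mixtures

We derive Theorems 1 and 2 from the lemmas and Theorem 3, which are proved in the next section.

**Speciation time.** Divide the data coordinates by $\sqrt{\sigma^2+s}$. Write the result as $(q,y_\perp)$, with $q$ along $m$, and put $M^2=\theta d$. Then $Q_T=e^{-E}$ on $\mathbb R^d$, where
$$E=V(q)+\tfrac12|y_\perp|^2,\qquad V(q)=-\log\big(e^{-(q-M)^2/2}+e^{-(q+M)^2/2}\big).$$
The potential satisfies
$$\tfrac12(|q|-M)^2-\log2\le V(q)\le\tfrac12(|q|-M)^2,\qquad V'(q)\ge q-M.\tag{4}$$
In particular, $\{V<H\}$ is a symmetric interval whenever $H\ge M^2/2+1$. By symmetry, the standard sampler preserves the sign of $q$.

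*Proof of Theorem 1(b), first claim.* Since $\ell\to\infty$, we have $d\rho\to\infty$. Hence $M\to\infty$, and the starting sign of $q$ is correct with probability $1-o(1)$.

Apply Lemma 1 with $R^2=(1+\varepsilon/2)d-2$. At time $\tau$, rescale by $\sqrt{\sigma^2+\tau}$; the half-separation of the centres is then at least $M$. On the event of the lemma, a visit to $q=0$ requires
$$|y_\perp|^2\le u:=(1+\varepsilon/2)d-M^2.$$
At $q=0$ the density of $q$ is at most $e^{-M^2/2}$, and $y_\perp$ is an independent standard Gaussian. The normal speed there is at most $|\omega\cdot y_\perp|$, where $\omega$ is the first row of $\Omega_\tau$.

If the endpoints have opposite signs, then $\int\mathbf 1_{|q|<\eta}\,|\dot q|\,d\tau\ge2\eta$ for all small $\eta$. Take expectations and let $\eta\to0$, as in Rice's formula. By Fatou's lemma, the probability of a sign change on the event of Lemma 1 is at most
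$$\ell\,e^{-M^2/2}\,\mathbb P(\chi^2_{d-2}\le u)\le\ell\,e^{-M^2/2}\,e^{\lambda u/2}(1+\lambda)^{-(d-2)/2}\qquad(\lambda>0).$$
Choose $\lambda=\rho/(1-\rho)$. Then $\ell=(1+\lambda)^{d/2}$ and $(1+\lambda)M^2\ge(1+\varepsilon)d\lambda$. The bound is at most $(1+\lambda)e^{-\varepsilon d\lambda/4}$, which tends to zero.

*Second claim.* At fixed noise level, the antisymmetric part of (1) is $\frac s{\sigma^2+s}\Omega\nabla E$. It conserves $E$. Define a random step made of two such motions:

1. Apply a uniformly random rotation to $y_\perp$.
2. Run $\dot q=y_2$, $\dot y_2=-V'(q)$ for a time uniform in $[0,17]$, where $y_2$ is the first coordinate of $y_\perp$.

A step has length at most $(\pi+17)(\sigma^2+s)/s$, which is bounded. We can therefore afford $k\asymp\ell$ independent steps.

With probability $1-o(1)$ the starting point has $E\ge(1-\varepsilon/4)d/2$. Fix such an $E$. After the first motion, the planar energy is
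$$H=V(q)+\tfrac12y_2^2=U^2E+(1-U^2)V(q)\ge U^2E-\log2,$$
where $U$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. For large $d$, the event $U^2\ge(1-\varepsilon/2)\rho$ forces $H\ge M^2/2+1$.

The density of $U$ at $x$ is of order $\sqrt d\,(1-x^2)^{(d-4)/2}$. Integrate it over $(1-\varepsilon/2)\rho\le x^2\le(1-\varepsilon/4)\rho$, using $1-\beta\rho\ge(1-\rho)^\beta$ for $\beta\in[0,1]$. The event has probability at least a constant times $\varepsilon\sqrt{d\rho}\,\ell^{-1+\varepsilon/4}$. This exceeds $\ell^{-1+\varepsilon/4}$ for large $d$.

On this event the planar orbit is a single closed curve, symmetric about the origin. By (4), the passage from $q=0$ to $q=M+\sqrt{2H}$ takes time at most $\pi$. The kinetic energy is then at most $\log2$ and the deceleration is at least $\sqrt2$, so the turning point follows within time $1$. The period is thus at most $4(\pi+1)<17$. Whole periods fill at least half of $[0,17]$, and an odd function of $q$ averages to zero over each of them.

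At fixed $E$, the successive values of $q$ form a Markov chain that commutes with $q\mapsto-q$. We have shown that it contracts odd functions in the supremum norm by the factor $1-\frac12\ell^{-1+\varepsilon/4}$. The conditional mean of the final sign therefore tends to zero. So the average of $\psi$ over the steps is $\frac12+o(1)$, and some realization does no better. SI Appendix A compresses this realization into a rotating sampler of the same length. ∎

*Proof of Theorem 1(a).* If $t<t_S^*$, then $\theta>1$. On the hyperplane $q=0$ we have $Q_T\le2e^{-\theta d/2}$. By Lemma 1 with $R^2=(1+\theta)d/2$, the trajectory avoids this hyperplane with probability $1-o(1)$.

If $t>t_S^*$, then $\theta<1$, and the rotating case follows from (b) with $\ell=e^{d^2}$. For the diffusive case, use Lemma 2 with $s'=s$. With probability $1-o(1)$ we have $-\log c\ge M^2/2+1$, and then $\{Q>c\}$ is connected. On this event $h$ is even in $x$ while $f$ is odd. Hence $\nu(h=f)\le\frac12+o(1)$. ∎

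**Collapse time.** By scaling the data and $s$, we may take $\sigma=1$. The point $a_1$ is at squared distance $(1+o(1))d$ from its class mean, and farther from the other mean. For a standard Gaussian $g$,
$$\mathbb E\,e^{-\lambda(g-1)^2/2}=(1+\lambda)^{-1/2}e^{-\lambda/(2+2\lambda)}.$$
Rotation invariance and Cramér's theorem give, in probability over $a_1$,
$$\mathbb P\big(|a_2-a_1|^2<4sd\mid a_1\big)=e^{-d(J(s)+o(1))},\tag{5}$$
$$J(s)=\sup_{\lambda\ge0}\Big[\tfrac12\log(1+\lambda)+\frac{\lambda}{2(1+\lambda)}-2s\lambda\Big].$$
For $s>1/2$ the probability in (5) is at least $\frac12-o(1)$. For $s\le1/2$, the maximizer $v=1/(1+\lambda)$ solves $v(1+v)=4s$, and
$$J(s)=-\tfrac12\log v-\tfrac12v(1-v).$$
This decreases strictly from $\infty$ to $0$. Thus (3) describes the unique $s^*\le1/2$ with $J(s^*)=\alpha$.

Since $v(1+1/s)=v+4/(1+v)\ge3$, we also have
$$J(s)\le\tfrac12\log(1+1/s)-\tfrac12\log3\qquad(s\le1/2).\tag{6}$$
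The level $s_C$ of [1] solves $\frac12\log(1+1/s_C)=\alpha$, so $s^*<s_C$.

*Proof of Theorem 2(c).* For fixed $x\in\mathbb R^d$, a Gaussian integral gives
$$\mathbb E\sum_{j\ge2}e^{-|x-a_j|^2/2s}\le n\Big(\frac s{1+s}\Big)^{d/2}\max_\pm e^{-|x\mp m|^2/(2+2s)}.\tag{7}$$
Take $x=a_1+\sqrt s\,z$ and $\eta>0$. Outside an event of exponentially small probability, $|z|^2\le(1+\eta)d$ and both $|x\mp m|^2$ are at least $(1-\eta)(1+s)d$. By (7), the conditional mean of $1-w_1$ is then at most
$$\exp\big(d\,[\alpha-\tfrac12\log(1+1/s)+\eta+o(1)]\big).$$
So $\mathbb E(1-\phi)$ is exponentially small for $s<s_C$. Now apply Theorem 3(a).

*Proof of (b).* Choose $s'\in(s^*,\min(s,s_C))$. Put $R^2=(1-\eta)d$, with $\eta>0$ so small that $(1-\eta)s'>s^*$. Let $Z$ count the other points within distance $2R\sqrt{s'}$ of $a_1$.

Given $a_1$, the variable $Z$ is binomial, and its mean tends to infinity in probability. For $\alpha>0$ this follows from (5). For $\alpha=0$ it follows from $(1-\eta)s'>1/2$ and $n\to\infty$. Therefore
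$$\mathbb E\,N(R\sqrt{s'})/n\le\mathbb E\,(1+Z)^{-1}\to0.$$
The other two terms in Theorem 3(c) also vanish, the last by part (c).

*Proof of (a).* For $s<s^*$, SI Appendix B shows that $\mathbb E\,I(R)/n\to1$, with $R=(1+\eta)\sqrt d$ and $\eta$ small. Apply Theorem 3(b). ∎

## Generalization to arbitrary datasets

**Confinement.** *Proof of Lemma 1.* Put $v_j=\Gamma_\tau^{-1}(y-a_j)$ and $\bar v=\sum_jw_jv_j=-\nabla\log Q_\tau$. Then
$$\partial_\tau\log Q_\tau=\tfrac12\sum_jw_j\,v_j^\top\dot\Sigma v_j\ge0,\qquad \dot y\cdot\nabla\log Q_\tau=-\tfrac12\bar v^\top\dot\Sigma\bar v .$$
The first relation gives $Q_\tau\le Q_T$. Adding the two gives
$$\frac d{d\tau}\log Q_\tau(y_\tau)=\tfrac12\sum_jw_j(v_j-\bar v)^\top\dot\Sigma(v_j-\bar v)\ge0 .$$
This is the familiar positivity of the posterior covariance.

The events $\{Q_\tau(y_\tau)\ge e^{-R^2/2}\}$ therefore shrink as $\tau\downarrow0$. Since $y_\tau\sim p_\tau$, keeping one term of $Q_\tau$ shows that each has probability at least $\mathbb P(\chi_D^2\le R^2)$. So does their intersection. ∎

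*Proof of Theorem 3(b).* On the event of Lemma 1, $y_\tau$ is within distance $\|\Sigma_\tau\|^{1/2}(R^2+2\log n)^{1/2}$ of the training set. It therefore converges to a training point, along a path in $\{Q_T\ge e^{-R^2/2}\}$. If $|z|\le R$, the segment from $a_i$ to $x=a_i+\sqrt s\,z$ lies in the same set. If also $a_i$ is alone in its component, the limit is $a_i$. ∎

**The standard sampler.** *Proof of Theorem 3(a).* Translate $a_j$ to the origin and use the backward time $r=-\frac12\log\tau$. The flow is $dy/dr=\bar a-y$, where $\bar a$ is the posterior mean. For each other training point $b$, the log-odds $L_b=(y\cdot b-|b|^2/2)/\tau$ satisfy
$$\frac{dL_b}{dr}=L_b+\frac{\bar a\cdot b-|b|^2/2}\tau .$$
For three points this equation appears in [6]. Put $S=\sum_be^{L_b}$, so that $w_j=1/(1+S)$ and $\bar a=\sum_be^{L_b}b/(1+S)$. By Cauchy–Schwarz,
$$\frac{dS}{dr}\le S\log S+\frac1\tau\Big(\frac S{1+S}-\frac12\Big)\sum_be^{L_b}|b|^2 .$$
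The right side is nonpositive when $S<1$. So a weight above $1/2$ never decreases, and the sampler returns $j$.

Given $x$, the error probability is $1-\max_jw_j\le1-\sum_jw_j^2$ if some weight exceeds $1/2$. Otherwise it is at most $1\le2(1-\sum_jw_j^2)$. This gives $\psi\ge2\phi-1$. Also $\psi\le\mathbb E\max_jw_j\le\sqrt\phi$.

Now add a rotation. Put $z_j=(y-a_j)/\sqrt\tau$ and $\bar z=\sum_jw_jz_j$. The rotation changes $w_j$ at rate at most $\|\Omega_\tau\|\,|\bar z|\,w_j|z_j-\bar z|$. Let $j,k,l$ be independent posterior draws. Each of $z_j,z_k,z_l$ is marginally standard Gaussian, so Hölder's inequality gives
$$\mathbb E\sum_j|\bar z|\,w_j|z_j-\bar z|\le\mathbb E\big[|z_l|\,|z_j-z_k|\,\mathbf 1_{j\ne k}\big]\le2(D+1)\sqrt{1-\phi}.$$
The true weight starts below $3/4$ with probability at most $4(1-\phi)$. Otherwise it can fall to $1/2$ only if the rotation contributes at least $1/4$. Markov's inequality completes the proof. ∎

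**Forgetting.** For $u\in\mathbb R^d$, consider the motion
$$\dot x=\zeta u,\qquad\dot\zeta=u\cdot\nabla\log p(x).\tag{8}$$
This is the dynamics of Hamiltonian Monte Carlo [11] in direction $u$, with the blank coordinate as momentum. It preserves $\nu$ and $c$. Let $\mathcal G$ be the group generated by these flows.

*Proof of Lemma 2.* Identify labels with basis vectors of $\mathbb R^n$. Run the standard sampler from $s$ to $s'$, and let $W(x,\zeta)$ be the conditional law of the true label given the point reached. Applying $g\in\mathcal G$ and then resuming the standard sampler gives return probability $\langle f\circ g,W\rangle_{L^2(\nu)}$. By SI Appendix A, this number is a limit of values of $\psi$ for rotating samplers, and also for diffusive samplers.

We now use the argument of Alaoglu and Birkhoff [12]. Let $\bar f$ be the element of least norm in the closed convex hull of $\{f\circ g:g\in\mathcal G\}$. It is unique, hence $\mathcal G$-invariant. Let $h$ be the label of its largest coordinate, with ties broken by index. Then $h$ is invariant too, so $\langle f\circ g,h\rangle=\langle f,h\rangle$ for all $g$. Consequently
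$$\inf_g\langle f\circ g,W\rangle\le\langle\bar f,W\rangle\le\langle\bar f,h\rangle=\langle f,h\rangle=\nu(h=f).$$

It remains to identify $h$. On each half-space $\pm\zeta>0$, the pair $(x,c)$ is a smooth coordinate system with range $\{0<c<Q(x)\}$. In these coordinates (8) is the vector field $\zeta\,u\cdot\nabla_x$. Invariance gives $\nabla_xh=0$ in the sense of distributions. Cover the range by countably many boxes. It follows that, for almost every $c$, the label $h$ is almost everywhere constant on each component of $\{Q>c\}$. The sign of $\zeta$ is independent of $(x,c)$, so we may use the better of the two rules on both half-spaces.

For random centres, repeat the argument in $L^2$ of the joint law of the centres and $(x,\zeta)$. Use the same directions and durations for every realization. Coordinate directions and rational durations form a countable family, so invariance under them holds for almost every realization. By continuity it extends to all durations, which suffices to identify $h$. ∎

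*Proof of Theorem 3(c).* Put $\varepsilon=1-\phi(s')$ and $x=a_i+\sqrt{s'}z$. By part (a), $f(x)\ne i$ with probability at most $2\varepsilon$. It remains to bound $\mathbb P(h=i)$.

Put $\Delta=-2\log w_i(x)$, so that
$$\lambda:=-2\log c=|z|^2+\zeta^2-\Delta.$$
Since $\min(1,\Delta)\le4(1-w_i)$, we have $\mathbb P(\zeta^2\le\Delta)\le\mathbb E\min(1,\sqrt\Delta)\le2\sqrt\varepsilon$. When $\zeta^2>\Delta$, the segment $[a_i,x]$ lies in $\{Q>c\}$.

For $\lambda>0$, let $A(\lambda)$ be the set of $j$ such that $h$ gives the label $j$ to the component of $\{Q>e^{-\lambda/2}\}$ containing $a_j$. Put $A(\lambda)=\varnothing$ otherwise. Each component contributes at most one index, and contains the open ball of radius $\sqrt{\lambda s'}$ around each of its training points. Hence $|A(\lambda)|\le N(\sqrt{\lambda s'})$.

The density of $\zeta^2$ is decreasing. Given $(i,z)$, shifting it by $\Delta$ therefore costs $\mathbb P(\zeta^2\le\Delta\mid i,z)$ in total variation. Thus
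$$\mathbb P(h=i)\le4\sqrt\varepsilon+\mathbb P\big(i\in A(|z|^2+\zeta^2)\big).$$
The variable $|z|^2+\zeta^2$ is $\chi_D^2$ and independent of $i$. So the last term is at most $N(R\sqrt{s'})/n+\mathbb P(\chi^2_D<R^2)$. Lemma 2 gives the claim. ∎

## An explicit schedule

*Proof of Theorem 4.* Coordinate $j$ is noised during $\tau\in[j-1,j]$. Let $B$ be the $2\times d$ matrix with columns $(2^j,\eta)^\top$, where $\eta>0$. Give the data the precision matrix $B^\top B+\kappa I$. The class is the sign of the second coordinate of $Y=By$.

Put $G_\tau=I_2+B\Sigma_\tau B^\top$, and let $\kappa\to0$ at fixed $d$ and $\eta$. Then
$$(C+\Sigma_\tau)^{-1}=B^\top G_\tau^{-1}B+O(\kappa),\qquad\mathbb E|y_\tau|=O(\kappa^{-1/2}).$$
So $Y$ converges in law to the solution of
$$\dot Y=\tfrac12\dot GG^{-1}Y,\qquad Y(0)\sim N(0,I_2).$$
It suffices to treat this limit and then take $\kappa$ small.

Write
$$G=LL^\top,\qquad L=\begin{pmatrix}l&0\\q&r\end{pmatrix},\qquad l=\sqrt{G_{11}},\quad q=G_{12}/l,\quad r^2=G_{22}-q^2.$$
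With $A=L^{-1}\dot L$, the vector $L^{-1}Y$ evolves by the antisymmetric matrix $\frac12(A^\top-A)$. It therefore rotates through the total angle
$$\omega(\eta)=\int\frac{q\,d\log l-dq}{2r}.$$

Geometric sums give $0\le q\le4\eta$ throughout, and $q\ge\eta/3$ for $\tau\ge1$. The Schur complement $r^2$ is nondecreasing and lies in $[1,1+d\eta^2]$. Integration by parts then gives $|\int dq/r|\le8\eta$.

For large $d$ and $\eta\le100/d$, we have $r\le2$, and $\log l$ grows by at least $d/2$ on $[1,d]$. Hence $\omega(\eta)\ge\eta d/24-4\eta$, which exceeds $\pi$ at $\eta=100/d$. Since $\omega$ is continuous and $\omega(0)=0$, some $\eta\in(0,100/d]$ has $\omega(\eta)=\pi$.

For this $\eta$,
$$Y_2(d)=-r\,Y_2(0)-q\,Y_1(0),\qquad q/r=O(1/d).$$
The two ends of the trajectory thus have opposite classes, except with probability $O(1/d)$. On the other hand, adding $z$ to $a$ perturbs the standard Gaussian $(Ba)_2$ by independent noise of variance $d\eta^2=O(1/d)$. This changes its sign with probability $O(d^{-1/2})$. ∎

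The variance along the class direction is at least of order $d$, the scaling assumed in [1]. No diagonal schedule can act on a larger scale. Indeed $\mathbb E|\partial_j\log p_\tau|\le\Sigma_{jj}^{-1/2}$, so each coordinate moves by at most $\sqrt s$ in mean, and a unit linear form by at most $\sqrt{ds}$.

## Discussion

For stochastic samplers, speciation and collapse are questions of inference: can the label be read from the noisy point? For the standard deterministic sampler, Theorem 3(a) shows that collapse still coincides with readability. This confirms that case of the claim in [1], with no assumption on the training set.

Over all Gaussian schedules, readability is not enough. In the settings of Theorems 1 and 2, a label is guaranteed to survive only when it is carried by separate high-density clusters, in the sense of Hartigan [13]. The volume argument of [1] pictures disjoint noise balls. Their overlaps have negligible mass below $t_C$, but a typical ball is disjoint from the others only below $t_C^*$. This parallels the gap between random and worst-case errors in coding theory. Theorem 2 concerns which training point is produced: every sampler with the empirical score still memorizes.

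Several questions remain. Theorem 2(b) is an existence result and gives no bound on the schedule's length. We have not found the analogue for collapse of the sharp length law in Theorem 1(b). We also do not know whether the blank coordinate can be removed from Theorem 2(b), or what happens with learned scores.

## Supplementary Information (SI) Appendix

### A. Inserting a motion into a sampler

We insert the desired motion during $\tau\in[s'-\delta,s']$, rescaled to $\vartheta\in[0,1]$. Outside this interval the data coordinates follow the standard flow.

Suppose the rescaled velocity converges locally uniformly, as $\delta\to0$, to a Lipschitz field with backward time-one map $g$. Let $g_\delta$ be the backward map across the interval, followed by the forward standard flow to $s'$. If there is a blank coordinate, we measure it in units of its standard deviation. Then $g_\delta$ preserves the law at level $s'$, converges pointwise to $g$, and the returned label is $f\circ g_\delta$.

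Approximating $f$ in $L^2$ by bounded continuous functions gives $f\circ g_\delta\to f\circ g$ in $L^2$. So the return probabilities converge. It remains to produce the velocities.

**Rotating samplers.** Take $\Omega_\tau=\delta^{-1}\Omega(\vartheta)$. The length does not depend on $\delta$, and the rescaled velocity tends to $-s'\Omega(\vartheta)\nabla\log p_{s'}$. This covers the steps in Theorem 1(b). If $e_0$ is the blank direction, the choice $\Omega=(ue_0^\top-e_0u^\top)/\sqrt{s'}$ gives (8).

**Diffusive samplers.** After reparametrizing its pieces, any $g\in\mathcal G$ is the backward time-one map of (8) for a smooth $u(\vartheta)$ with compact support in $(0,1)$. Take
$$\Sigma_\tau=\begin{pmatrix}\tau I_d&r\,b\\r\,b^\top&r^2\end{pmatrix},\qquad r=\sqrt{s'}\,e^{-\gamma(1-\vartheta)},\quad b=\frac{2u(\vartheta)}\gamma,\quad\gamma=\delta^{-2}.$$
Outside the interval put $b=0$. Before it, let $r^2$ grow linearly from zero; after it, put $r^2=\tau$.

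With dots denoting $\vartheta$-derivatives, $\dot\Sigma\succeq0$ is equivalent to $|\dot b+\gamma b|^2\le2\gamma\delta$. The left side is bounded and the right side is $2/\delta$, so this holds for small $\delta$.

Let $\zeta$ be the blank coordinate divided by $r$. Given $\zeta$, the noise in $x$ is $N(b\zeta,\tau I-bb^\top)$. If $\mathcal F$ is the $x$-component of the joint score, its last component is therefore $-(\zeta+b\cdot\mathcal F)/r$. Equation (1) becomes
$$\dot x=-\tfrac\delta2\mathcal F+\tfrac12(\dot b+\gamma b)(\zeta+b\cdot\mathcal F),\qquad\dot\zeta=\tfrac12(\gamma b-\dot b)\cdot\mathcal F .$$
As $\delta\to0$, we have $b,\dot b\to0$ and $\gamma b=2u$, while $\mathcal F\to\nabla\log p(x)$ locally uniformly. The limit is (8).

### B. Isolation of a typical training point

Take $\sigma=1$ and $s<s^*$, so that $s<1/2$ and $\alpha<J(s)$. By (6),
$$\alpha-\tfrac12\log(1+1/s)-\frac{(1-\sqrt s)^2}{2(1+s)}+\frac12<-\tfrac12\log3+\frac{\sqrt s}{1+s}<0.\tag{9}$$
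Put $R=(1+\eta)\sqrt d$, $R_1=(1+2\eta)\sqrt d$ and $\kappa=e^{-R_1^2/2}$. Let $\mathcal S\subset\mathbb R^d$ be the sphere of radius $R_1\sqrt s$ around $a_1$.

For small $\eta$, (5) shows that with probability $1-o(1)$ no other point lies within $2R_1\sqrt s$ of $a_1$. On this event every term of $Q_T$ is at most $\kappa$ on $\mathcal S$.

Condition only on $a_1$, and assume that both $|a_1\mp m|$ are at least $(1-\eta)\sqrt d$. This has probability $1-o(1)$. Every $x\in\mathcal S$ is then at distance at least $(1-\sqrt s-O(\eta))\sqrt d$ from $\pm m$. By (7) and (9), for small $\eta$ and large $d$, the independent variables
$$Z_j(x)=\min\big(1,\kappa^{-1}e^{-|x-a_j|^2/2s}\big),\qquad j\ge2,$$
have total mean at most $1$. Since $e^Z\le1+2Z$ on $[0,1]$,
$$\mathbb P\Big(\sum_jZ_j(x)\ge d^2\Big)\le e^{2-d^2}.$$

Take a union bound over a $1/d$-net of $\mathcal S$, which has $e^{O(d\log d)}$ points. Moving $x$ to the net changes each term with $|x-a_j|\le d$ by a bounded factor. The remaining terms sum to at most $ne^{-d^2/2s}\ll\kappa$. Hence, with probability $1-o(1)$,
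$$\sup_{\mathcal S}Q_T=O(d^2\kappa)<e^{-R^2/2}.$$
The sphere then separates $a_1$ from all other training points within $\{Q_T\ge e^{-R^2/2}\}$. Projecting away the blank coordinate only increases $Q_T$, so $a_1$ is also alone in its component in $\mathbb R^{d+1}$. By exchangeability, $\mathbb E\,I(R)/n\to1$. ∎
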